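# Step-Size Thresholds for Outer Reflected Forward-Backward Splitting with Inertial Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the inertial outer reflected forward-backward algorithm of Shehu, Jolaoso, Okeke and Xu for $0\in(A+B+C)x$ in real Hilbert spaces. Here $A$ is maximal monotone, $B$ is monotone and $L_1$-Lipschitz, $C$ is $\frac1{L_2}$-cocoercive, and the inertial factor $\beta$ lies in $[0,1]$. Let $\lambda^*$ be the supremum of the step sizes that give weak convergence on every solvable problem of this kind. We prove convergence on an explicit interval that contains $(0,2/(6L_1+(1+2\beta)L_2)]$ and covers at least 72% of $(0,\lambda^*)$. When $L_2/L_1$ is below an absolute constant, we determine the convergent step sizes exactly for every $\beta\in[0,1]$. When $\beta>0$ and $L_1/L_2$ is small enough, depending on $\beta$, the threshold for affine $B$ is exactly $2/(3L_1+(1+2\beta)L_2)$. In that regime nonlinear operators $B$ lower the threshold by a relative amount of exact order $(L_1/L_2)^2$.

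**Keywords:** monotone inclusion; inertial extrapolation; sharp step size; frequency-domain multipliers; periodic orbits.

**MSC classification:** 47H05, 47J25, 65K15, 90C25

## 1 Introduction

Let $H$ be a real Hilbert space. Let $A:H\rightrightarrows H$ be maximal monotone, $B:H\to H$ monotone and $L_1$-Lipschitz, and $C:H\to H$ $\frac1{L_2}$-cocoercive. We study the problem

$$\text{find } x^*\in H \text{ with } 0\in(A+B+C)x^*. \tag{1}$$

Several methods solve (1) with one resolvent and one evaluation each of $B$ and $C$ per iteration. The forward-reflected-backward method of Malitsky and Tam [5] converges for $\lambda<2/(4L_1+L_2)$. Shehu [9] showed with planar rotations that this bound is sharp when $C=0$. Also for $C=0$, Csetnek, Malitsky and Tam [3] moved the reflection outside the resolvent and proved convergence for $\lambda<1/(3L_1)$. Yu, Zong and Tang [11] extended their scheme to (1):

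$$x_{n+1}=J_{\lambda A}(x_n-\lambda Bx_n-\lambda Cx_n)-\lambda(Bx_n-Bx_{n-1}). \tag{2}$$

The conditions in [11] force $\lambda(6L_1+3L_2)<1$. Qin, Gibali, Zhang and Tang [8] added nonlinear kernels and a momentum correction to (2), still evaluating $C$ at $x_n$.

Shehu, Jolaoso, Okeke and Xu [10] evaluate $C$ at $x_n+\beta(x_n-x_{n-1})$ instead, with $\beta\in[0,1]$. Their main result [10, Theorem 3.6] gives weak convergence when

$$\lambda<\min\Big\{\frac1{\sqrt{L_1L_2}},\ \frac{2}{9(L_1+(1+2\beta-\beta^2)L_2)}\Big\}. \tag{3}$$

We keep their algorithm and their assumptions on the operators, and study the true threshold $\lambda^*$. Throughout, $L_\beta:=(1+2\beta)L_2$.

**Contributions.**

- For all $L_1,L_2>0$ and $\beta\in[0,1]$, we prove convergence for
$$0<\lambda<\Lambda:=\frac{4}{6L_1+L_\beta+\sqrt{36L_1^2+4L_1L_\beta+L_\beta^2}}, \tag{4}$$
and we show that $\Lambda\ge0.72\,\lambda^*$ (Theorem 3.8). The bound $\Lambda$ exceeds (3) by a factor greater than $3/2$. This factor tends to a number between 6 and 9 as $L_1/L_2\to0$.
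- When $L_2/L_1$ is below an absolute constant, we give a necessary and sufficient step-size condition for every $\beta\in[0,1]$ (Theorem 3.9). Consequently, for each $\beta\in(0,1]$ and sufficiently small $L_2/L_1$, the inertial method always converges at some step sizes where (2) can fail.
- For $\beta\in(0,1]$ and sufficiently small $L_1/L_2$, the threshold for affine $B$ is exactly $2/(3L_1+L_\beta)$. The general threshold is smaller by a relative amount of exact order $(L_1/L_2)^2$ (Theorems 3.11 and 3.12). Thus linear examples do not always determine $\lambda^*$.

The smallness bounds on the two ratios are not computed, and for intermediate ratios we only bracket $\lambda^*$.

The basic energy comes from [3, 11]. We combine it with inequalities between iterates up to four steps apart and test the combination frequency by frequency. Such multipliers go back to Zames and Falb [12], and our continuation argument follows the idea of Megretski and Rantzer [6]. These tools were brought to optimization in [4] and to monotone operator methods in [1, 13].

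## 2 Preliminaries

An operator $A$ is monotone if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Ax$ and $v\in Ay$. It is maximal monotone if it also has no proper monotone extension. In that case $J_{\lambda A}=(I+\lambda A)^{-1}$ is everywhere defined and nonexpansive. An operator $C$ is $\frac1L$-cocoercive if $\langle Cx-Cy,x-y\rangle\ge\frac1L\|Cx-Cy\|^2$ for all $x,y$. We regard $\mathbb C$ as a real Hilbert space with $\langle x,y\rangle=\operatorname{Re}(x\bar y)$.

**Lemma 2.1** ([2]). *A continuous monotone map $H\to H$ is maximal monotone, and so is its sum with a maximal monotone operator. The graph of a maximal monotone operator is sequentially closed in $H^{\rm weak}\times H^{\rm strong}$.*

**Lemma 2.2** ([7]). *Let $\emptyset\ne\Omega\subset H$. If $\lim\|y_n-y\|$ exists for each $y\in\Omega$ and every weak sequential cluster point of $\{y_n\}$ lies in $\Omega$, then $\{y_n\}$ converges weakly to a point of $\Omega$.*

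**Lemma 2.3.** *Let $\Psi_n$ be a finite real linear combination of inner products $\langle f^{j}_{n+k},f^{j'}_{n+k'}\rangle$, with coefficients independent of $n$. Suppose that $\Psi_0\le0$ whenever $f^j_n=e^{in\omega}\hat f^j$ with $\hat f^j\in\mathbb C$ and $\omega\in(0,\pi]$. Then $\sum_{n\in\mathbb Z}\Psi_n\le0$ for all finitely supported sequences $f^j$ in $H$.*

*Proof.* Orthonormal coordinates reduce the claim to real sequences. By Parseval's identity, the sum is the mean over $\omega\in[-\pi,\pi]$ of $\Psi_0$, evaluated at the exponentials whose amplitudes are the Fourier transforms of the $f^j$. Negative frequencies are covered by conjugation. □

## 3 Main Results

**Assumption 3.1.**

(i) $A$ is maximal monotone.

(ii) $B$ is monotone and $L_1$-Lipschitz, and $C$ is $\frac1{L_2}$-cocoercive, with $L_1,L_2>0$.

(iii) Problem (1) has a solution.

**Algorithm 3.2** ([10]). Given $\lambda>0$, $\beta\in[0,1]$ and $x_{-1},x_0\in H$, compute

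$$\begin{cases}z_n=x_n+\beta(x_n-x_{n-1}),\\ x_{n+1}=J_{\lambda A}\big(x_n-\lambda(Bx_n+Cz_n)\big)-\lambda(Bx_n-Bx_{n-1}).\end{cases}$$

Fix $\beta,L_1,L_2$. We call $\lambda$ *admissible* if $\{x_n\}$ converges weakly to a solution for every $H$, every triple satisfying Assumption 3.1, and all starting points. A counterexample at $\lambda$ becomes one at $\lambda'>\lambda$ when the three operators are multiplied by $\lambda/\lambda'$. So the admissible steps form an interval, whose supremum is $\lambda^*$. Admissibility *for affine $B$* is defined in the same way, with $A$ and $C$ still arbitrary.

### 3.1 A convergence criterion

For $\omega\notin2\pi\mathbb Z$ and $x,b\in\mathbb C$, write

$$q=e^{-i\omega},\qquad t=\cos\omega,\qquad s=|1-q|^2=2-2t,$$

$$p=\bar qx+(1-q)b,\qquad z=(1+\beta-\beta q)x,\qquad D=|x|^2+4\operatorname{Re}(qb\bar x)+3|b|^2. \tag{5}$$

A *multiplier* is a function $\phi(\omega)=1+\sum_{j=1}^4\phi_j|1-q^j|^2$ with weights $\phi_j\ge0$. We shall use the identities $|1-q^2|^2=s(4-s)$ and $|1-q^4|^2=s(4-s)(2-s)^2$.

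**Definition 3.3.** A pair $(\ell,\kappa)$ of positive numbers is *certified* if there are multipliers $\alpha,\mu,\gamma$ and a constant $\nu>0$ such that

$$\Phi(x,b):=\alpha D+\frac{2(\alpha-\mu)}{s}\operatorname{Re}(b\bar x)+\nu(|b|^2-\ell^2|x|^2)-\frac{\kappa}{2\gamma s}|\alpha p-\gamma z|^2\ge0 \tag{6}$$

for all $x,b\in\mathbb C$ and $\omega\in(0,\pi]$. The pair is *certified for affine $B$* if the same holds with $\mu_1\ge0$ relaxed to $\mu_1\ge-\frac14$.

To *normalize at a solution* $x^*$, replace $x_n$ by $x_n-x^*$ and the three operators by

$$\lambda\big(A(\cdot+x^*)+Bx^*+Cx^*\big),\qquad \lambda\big(B(\cdot+x^*)-Bx^*\big),\qquad \lambda\big(C(\cdot+x^*)-Cx^*\big).$$

The step size becomes 1, the constants become $\lambda L_1$ and $\lambda L_2$, and we have $0\in A0$ and $B0=C0=0$. In these variables put $b_n=Bx_n$, $c_n=Cz_n$ and

$$d_n=x_n-x_{n-1},\qquad e_n=b_n-b_{n-1},\qquad u_n=x_n+b_{n-1},$$

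$$p_n=x_{n+1}+e_n,\qquad a_n=x_n-b_n-c_n-p_n.$$

The iteration says precisely that $a_n\in Ap_n$.

**Lemma 3.4.** *For arbitrary sequences $x_n,b_n,c_n$, these definitions give*

$$\begin{aligned}2\langle a_n,p_n\rangle+2\langle b_n,x_n\rangle+2\langle c_n,z_n\rangle={}&\|u_n\|^2-\|u_{n+1}\|^2-\|d_{n+1}\|^2-4\langle d_{n+1},e_n\rangle\\&-3\|e_n\|^2-2\langle c_n,d_{n+1}+e_n-\beta d_n\rangle.\end{aligned} \tag{7}$$

*In particular, for $x,b,c\in\mathbb C$ and $a=x-b-c-p$,*

$$2\operatorname{Re}(a\bar p)=-sD-2\operatorname{Re}(b\bar x)-2\operatorname{Re}(c\bar p). \tag{8}$$

*Proof.* Put $y=d_{n+1}+e_n=p_n-x_n=u_{n+1}-u_n$. Since $x_n+b_n=u_n+e_n$, the left side of (7) equals

$$-2\langle y,u_n+e_n\rangle-2\|y\|^2-2\langle c_n,y-\beta d_n\rangle.$$

Now use $-2\langle y,u_n\rangle-\|y\|^2=\|u_n\|^2-\|u_{n+1}\|^2$. For (8), take $(x_n,b_n,c_n)=e^{in\omega}(x,b,c)$, so that $|u_n|$ is constant. □

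**Lemma 3.5.** *Let Assumption 3.1 hold. Suppose that $(\ell,\kappa)$ is certified, or that $B$ is affine and $(\ell,\kappa)$ is certified for affine $B$. If $\lambda L_1<\ell$ and $\lambda L_2<\kappa$, then, after normalization at any solution, $\{x_n\}$ is bounded and $E_n:=\|d_n\|^2+\|c_n\|^2$ is summable.*

*Proof.* All constants below depend only on $\beta$, $\lambda L_1$, $\lambda L_2$ and the data of Definition 3.3.

*Step 1: an estimate with a boundary term.* For a multiplier $\phi$ put

$$[f,g]^\phi_n=\langle f_n,g_n\rangle+\sum_{j=1}^4\phi_j\langle f_n-f_{n-j},g_n-g_{n-j}\rangle.$$

For $n\ge4$ let

$$\Theta_n=2[a,p]_n^\alpha+2[b,x]_n^\mu+2[c,z-c/\kappa]_n^\gamma+\nu(\ell^2\|d_n\|^2-\|e_n\|^2).$$

If all weights are nonnegative, the assumptions on the operators give $\Theta_n\ge\varepsilon_0E_n$ with $\varepsilon_0>0$.

In the affine case the normalized $B$ is linear, so $\langle b_n+b_{n-1},x_n+x_{n-1}\rangle\ge0$. Equivalently,

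$$\langle b_n,x_n\rangle-\tfrac14\langle e_n,d_n\rangle\ge\tfrac12\langle b_n,x_n\rangle-\tfrac12\langle b_{n-1},x_{n-1}\rangle.$$

In both cases, therefore,

$$\sum_{n=4}^{N-1}\Theta_n\ge\varepsilon_0\sum_{n=4}^{N-1}E_n-\langle b_3,x_3\rangle\qquad(N\ge5). \tag{9}$$

By (7), $\Theta_n=\|u_n\|^2-\|u_{n+1}\|^2+\Psi_n$, where $\Psi_n$ is a fixed quadratic form in $d_k,e_k,c_k$ for $n-4\le k\le n+1$. Consider the exponentials with amplitudes $((1-q)x,(1-q)b,c)$, which are arbitrary because $q\ne1$. By (8), the value of $\Psi_0$ there is

$$-\alpha sD-2(\alpha-\mu)\operatorname{Re}(b\bar x)+\nu s(\ell^2|x|^2-|b|^2)-2\operatorname{Re}\big(\bar c(\alpha p-\gamma z)\big)-\frac{2\gamma}{\kappa}|c|^2.$$

The maximum of this expression over $c$ is $-s\Phi(x,b)\le0$.

Apply Lemma 2.3 to $(d_k,e_k,c_k)$ truncated to $0\le k\le N$. Truncation does not change $\Psi_n$ for $4\le n\le N-1$. Since $\|e_k\|\le\ell\|d_k\|$, the remaining terms are bounded by a constant times $\sum_{k=0}^4E_k+\sum_{k=N-4}^NE_k$.

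Put $v_n=(x_n,x_{n-1})$ and $\Sigma_N=\sum_{k=0}^NE_k$. The map $v_n\mapsto v_{n+1}$ is Lipschitz and fixes 0, so all initial terms are $O(\|v_0\|^2)$. By monotonicity of $B$, we also have $\|x_N\|\le\|x_N+b_N\|\le\|u_N\|+\|e_N\|$. Together with (9), these facts give a constant $K>1$ such that

$$\|v_N\|^2+\Sigma_N\le K\|v_0\|^2+K(\Sigma_N-\Sigma_{N-5})\qquad(N\ge5). \tag{10}$$

*Step 2: slow growth implies boundedness.* Let $G_N=\Sigma_N-K\|v_0\|^2$ and $\rho=(K/(K-1))^{1/5}>1$. By (10), $G_N\ge\rho^5G_{N-5}$. Suppose that $\|v_N\|^2=O(\rho^{N/2})$. Then $\Sigma_N=O(\rho^{N/2})$, so no $G_N$ can be positive. Using (10) again, we obtain a constant $K_1$, independent of the orbit, with

$$\Sigma_N\le K\|v_0\|^2,\qquad\|v_N\|\le K_1\|v_0\|\qquad(N\ge0). \tag{11}$$

*Step 3: continuation.* For $\tau\in[0,1]$, let $\mathcal T_\tau$ be the map $v_n\mapsto v_{n+1}$ for the triple $(A,\tau B,\tau C)$. Steps 1 and 2 apply to every $\mathcal T_\tau$ with the same constants. For $\tau=0$ the iteration is $x_{n+1}=J_Ax_n$, so all orbits are bounded and satisfy (11).

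Fix $N_0$ with $(K_1+1)^2\le\rho^{N_0/2}$. The maps $\mathcal T_\tau$ are uniformly Lipschitz, fix 0, and satisfy $\|\mathcal T_{\tau'}v-\mathcal T_\tau v\|=O(|\tau'-\tau|\,\|v\|)$. Hence, for some constant $K_2$,

$$\|\mathcal T_{\tau'}^{N_0}v-\mathcal T_\tau^{N_0}v\|\le K_2|\tau'-\tau|\,\|v\|.$$

Suppose that all orbits of $\mathcal T_\tau$ satisfy (11) and that $|\tau'-\tau|\le1/K_2$. Then $\|\mathcal T_{\tau'}^{N_0}v\|\le(K_1+1)\|v\|$ for all $v$. So all orbits of $\mathcal T_{\tau'}$ have the growth required in Step 2, and they satisfy (11) too. Finitely many such steps reach $\tau=1$. □

**Theorem 3.6.** *Under the hypotheses of Lemma 3.5, there is a solution $x^*$ of (1) such that:*

(i) *$x_n\rightharpoonup x^*$ and $Bx_n\rightharpoonup Bx^*$;*

(ii) *$\sum\|Cz_n-Cx^*\|^2<\infty$ and $\min_{j\le n}\|x_{j+1}-x_j\|=o(n^{-1/2})$;*

(iii) *$x_n\to x^*$ strongly if $A$ is strongly monotone.*

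*Proof.* Normalize at any solution. The three terms on the left of (7) are nonnegative. By Lemma 3.5, the terms on the right that do not involve $u$ are absolutely summable. Therefore

$$\lim\|x_n+b_n\|=\lim\|u_n\|\ \text{ exists},\qquad\langle b_n,x_n\rangle\to0,\qquad\langle a_n,p_n\rangle\to0. \tag{12}$$

Since $p_n-x_n\to0$ and $z_n-x_n\to0$, we have $a_n+Bp_n+Cp_n\to0$. By Lemma 2.1, every weak cluster point $\bar x$ of $\{x_n\}$ is a solution.

Let $x_{n_k}\rightharpoonup\bar x$, and now normalize at $\bar x$. Let $\bar b$ be a weak cluster point of $\{b_{n_k}\}$. Passing to the limit in $\langle b_{n_k}-By,x_{n_k}-y\rangle\ge0$ with (12) gives $\langle\bar b-By,-y\rangle\ge0$ for all $y$. By maximality, $\bar b=B0=0$. In the original variables this says that $Bx_{n_k}\rightharpoonup B\bar x$.

Lemma 2.2 therefore applies to $x_n+\lambda Bx_n$, with $\Omega$ the image of the solution set under $I+\lambda B$. Its weak limit equals $\bar x+\lambda B\bar x$ for every weak cluster point $\bar x$ of $\{x_n\}$. Since $I+\lambda B$ is injective, (i) follows. Part (ii) follows from $\sum E_n<\infty$, and (iii) from the last limit in (12). □

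Our counterexamples rest on the next lemma. Take $x=1$ in (5) and put

$$F(\omega,b,\kappa)=sD+2\operatorname{Re}b-\kappa\big(|p||z|-\operatorname{Re}(p\bar z)\big).$$

**Lemma 3.7.** *Let $|b|<\frac12$, $\kappa>0$ and $F(\omega,b,\kappa)\le0$. There are complex-linear operators $A,C$ on $\mathbb C$, with $A$ monotone and $C$ $\frac1\kappa$-cocoercive, such that every sequence $x_n=e^{in\omega}x_0$ satisfies Algorithm 3.2 with $\lambda=1$ and $Bx=bx$.*

*Proof.* We have $p\ne0$ and $|z|\ge1$. Put $c=\frac\kappa2(z-|z|p/|p|)$ and $a=1-b-c-p$. Multiplication by $c/z$ is $\frac1\kappa$-cocoercive because $|c/z-\kappa/2|=\kappa/2$. By (8), $2\operatorname{Re}(a\bar p)=-F\ge0$, so multiplication by $a/p$ is monotone. Take these two maps as $C$ and $A$. □

### 3.2 An explicit range for all parameters

We first rewrite (6) in the case $\gamma=1$, $\alpha=1+\theta s$. Put

$$k=\kappa/2,\qquad w=qb,\qquad m=(\mu-\alpha)/s,\qquad h=1+\theta-\beta q-\theta\bar q.$$

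Then $\alpha p-z=\bar q(1-q)(hx+\alpha w)$. Hence $\Phi=P|x|^2+2\operatorname{Re}(Ww\bar x)+Q|w|^2$, where

$$P=\alpha-\nu\ell^2-k|h|^2,\qquad Q=\nu+3\alpha-k\alpha^2,\qquad W=2\alpha-m\bar q-k\alpha\bar h. \tag{13}$$

So (6) holds if $Q>0$ and $\Delta:=PQ-|W|^2\ge0$. The determinant is the following polynomial in $t$:

$$\begin{aligned}\Delta={}&(\alpha-\nu\ell^2)(\nu+3\alpha)-4\alpha^2+4\alpha mt-m^2\\&-k\big[|h|^2(\nu+3\alpha)+\alpha^2(\alpha-\nu\ell^2)-4\alpha^2\operatorname{Re}h+2\alpha m\operatorname{Re}(h\bar q)\big].\end{aligned} \tag{14}$$

**Theorem 3.8.** *Let Assumption 3.1 hold, let $\beta\in[0,1]$, and let $\Lambda$ be given by (4). The conclusions of Theorem 3.6 hold for $0<\lambda<\Lambda$. Moreover,*

$$\frac2{6L_1+L_\beta}<\Lambda\le\lambda^*\le\bar\Lambda:=\min\Big\{\frac1{3L_1},\frac2{3L_1+L_\beta}\Big\},\qquad\Lambda\ge0.72\,\bar\Lambda,$$

*and $\bar\Lambda$ is not admissible, even for affine $B$.*

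*Proof.* The number $\Lambda$ is the root in $(0,\frac1{3L_1})$ of $\lambda L_\beta(1-\lambda L_1)=2(1-3\lambda L_1)$. So for convergence it suffices to certify all pairs

$$0<\ell<\tfrac13,\qquad\kappa=\frac{2(1-3\ell)}{(1+2\beta)(1-\ell)}. \tag{15}$$

*Case $\beta=0$.* Take $\alpha=\mu=\gamma=1$ and $\nu=1/\ell$. Then (13) gives $\Phi=\frac{1+\ell}{\ell(1-\ell)}|\ell x+w|^2\ge0$.

*Case $\beta=1$.* Take $\gamma=1$, $\alpha=1+\frac s2=2-t$, $\mu=1+\frac14|1-q^2|^2$ and $\nu=2/\ell$. Then $0<k<\frac13$, $Q>0$, $m=t/2$, and

$$\operatorname{Re}h=\tfrac32(1-t),\qquad|h|^2=(1-t)(\tfrac52-2t),\qquad\operatorname{Re}(h\bar q)=(1-t)(t-\tfrac12).$$

Substitution in (14) gives

$$\Delta=\tfrac2\ell(\alpha-k|h|^2)-4-6\ell\alpha+2k\ell\alpha^2-\alpha^2+2\alpha t^2-\tfrac14t^2-k\alpha\big(\tfrac52t^2-t^3-\tfrac12\big).$$

Now use $3\alpha-|h|^2=(1+t)(\frac72-2t)$, $1-3k=3\ell(1-k)$ and $(1-k)(1-\ell)=\frac23$. We obtain

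$$\Delta=t^2\Big[2\alpha-\tfrac54-k\alpha(\alpha+\tfrac12)\Big]+\frac{k\alpha}2+k(1+t)\Big[\frac{7-4t}{\ell}-2\ell\alpha\Big].$$

The first bracket is concave in $\alpha\in[1,3]$ and positive at both endpoints, since $k<\frac13$. The second bracket is at least 7. Thus $\Delta>0$.

*Case $0<\beta<1$.* Keep $\gamma=1$, and combine the two preceding choices of $(\alpha,\mu,\nu,1/\kappa)$ with weights $1-\beta$ and $\beta$. This produces the value of $\kappa$ in (15). The expression $\alpha p-z$ is affine in $(\alpha,\beta)$, and $(y,\xi)\mapsto|y|^2/\xi$ is convex for $\xi>0$. So $\Phi$ is jointly concave in $(\beta,\alpha,\mu,\nu,1/\kappa)$, and (6) follows.

For the upper bound, direct computation gives $F(\frac\pi2,-\frac i3,\kappa)\le0$ and

$$F(\pi,b,\kappa)=2(1-2b)\big(2-3b-(1+2\beta)\kappa\big)\qquad(0\le b<\tfrac12). \tag{16}$$

Lemma 3.7 then gives a nonconvergent linear example at $\lambda=\bar\Lambda$. The first of these choices is essentially the known rotation example for $C=0$, which we recall being attributed to S. Banert in connection with [3].

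The inequality $\Lambda>2/(6L_1+L_\beta)$ is clear from (4). Finally, with $\ell=\Lambda L_1$,

$$\Lambda/\bar\Lambda=\max\Big\{3\ell,\ \frac{3\ell}2+\frac{1-3\ell}{1-\ell}\Big\}.$$

The first entry increases in $\ell$, the second decreases, and both are at least $0.72$ at $\ell=0.24$. □

### 3.3 The exact threshold for small $L_2/L_1$

**Theorem 3.9.** *There is an absolute constant $r_0>0$ with the following property. Let $\beta\in[0,1]$ and $r:=L_2/L_1\le r_0$. Then $\lambda>0$ is admissible if and only if $\ell:=\lambda L_1<\frac13$ and*

$$\lambda L_2\big(|p||z|-\operatorname{Re}(p\bar z)\big)<2(1-\cos\omega)(1-4\ell\sin\omega+3\ell^2)\quad\text{for all }\omega\in(0,\pi], \tag{17}$$

*where $p=e^{i\omega}-i\ell(1-e^{-i\omega})$ and $z=1+\beta-\beta e^{-i\omega}$. Uniformly in $\beta$,*

$$\lambda^*=\frac1{3L_1}\Big(1-\frac{\psi(\beta)}{12}\,r+O(r^2)\Big),\qquad\psi(\beta)=\sqrt{5(1+2\beta+2\beta^2)}-1-3\beta. \tag{18}$$

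*Proof.* Condition (17) says that $F(\omega,-i\ell,\lambda L_2)>0$. Necessity thus follows from Lemma 3.7 and Theorem 3.8. We prove sufficiency.

*Step 1: the critical rotation.* Put

$$g(t,\ell)=\frac{|p||z|-\operatorname{Re}(p\bar z)}s,\qquad f(t,\ell)=1-4\ell\sqrt{1-t^2}+3\ell^2-r\ell\,g(t,\ell),$$

so that (17) means $f>0$. At $r=0$ and $(t,\ell)=(0,\frac13)$ we have $f=f_t=f_{t\ell}=0$, $f_\ell=-2$ and $f_{tt}=\frac43$.

By the implicit function theorem, the system $f=f_t=0$ has a solution $(t_*,\ell_*)$ that is smooth in $(r,\beta)$, for small $|r|$ and $\beta\in[0,1]$. Put $\kappa=r\ell_*$. Since $g(0,\frac13)=\psi(\beta)/6>0$,

$$\ell_*=\tfrac13-\tfrac1{12}\psi(\beta)\kappa+O(\kappa^2),\qquad t_*=\tfrac34g_t(0,\tfrac13)\kappa+O(\kappa^2). \tag{19}$$

As $f_\ell<0$ nearby, (17) fails for $\ell_*\le\ell<\frac13$. By Theorem 3.6, both assertions follow once we certify $(\ell_*,\kappa)$.

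*Step 2: the multipliers.* Take

$$\gamma=1,\qquad\alpha=1+\theta s,\qquad\mu=1+\mu_2|1-q^2|^2+\tfrac{\theta}{16}|1-q^4|^2.$$

Determine $\theta,\mu_2,\nu$ by requiring that, at $(t_*,\ell_*)$,

$$\alpha=|z|/|p|,\qquad qW=-i\ell_*Q. \tag{20}$$

The first equation fixes $\theta$. By (13), the real part of the second fixes $\mu_2$ and its imaginary part fixes $\nu$. All three are smooth in $(r,\beta)$. At $r=0$,

$$1+2\theta=3\sqrt{(1+2\beta+2\beta^2)/5},\qquad\mu_2=\theta/2,\qquad\nu=3(1+2\theta).$$

There $0<\theta\le1$, with $\theta=1$ only for $\beta=1$. For small $r$, the quantities $\theta$, $\mu_2$, $\nu$ and $Q$ remain positive.

Evaluate $\Phi$ at $x=1$, $b=-i\ell_*$, as a function of $t$ near $t_*$. Then

$$\Phi=\alpha f-\frac{\kappa}{2s}\big(\alpha|p|-|z|\big)^2,\qquad\Delta=Q\Phi-|Qw+\bar W|^2.$$

By (20) and $f=f_t=0$, both $\Phi$ and $|Qw+\bar W|^2$ vanish to second order at $t_*$. Hence $\Delta=(t-t_*)^2\Gamma$, where $\Gamma$ is a polynomial in $t$ with coefficients smooth in $(r,\beta)$. It remains to show that $\Gamma\ge0$ on $[-1,1]$.

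*Step 3: positivity at $r=0$.* Here $m=\theta ty$, where $y=1+\frac12t(1+t)\ge\frac78$. Formula (14) becomes $\Delta=m(4\alpha t-m)-4\theta^2t^2$. Since $(1-t)(2+t)^2\le4$ on $[-1,1]$,

$$\Gamma=4\theta(1-\theta)y+\theta^2(1-t)\Big[8y-\tfrac14(1-t)(2+t)^2\Big]\ge\tfrac72\theta(1-\theta)+6\theta^2(1-t).$$

This is positive except at $(t,\beta)=(1,1)$.

*Step 4: the remaining point.* Let $\beta=1$. To first order at $(t,\ell)=(0,\frac13)$,

$$|p|^2=\tfrac59\big(1+2t-\tfrac65(\ell-\tfrac13)\big),\qquad|z|^2=5-4t,\qquad g(t,\tfrac13)=\tfrac16-\tfrac t3.$$

Up to errors $O(\kappa^2)$, formulas (19) and (20) therefore give

$$\ell_*=\tfrac13-\tfrac{\kappa}{12},\qquad t_*=-\tfrac\kappa4,\qquad\alpha_*:=\alpha(t_*)=3+\tfrac9{10}\kappa.$$

At $r=0$ and $t=0$ we have $h=2$ and $q=-i$. So the imaginary part of the second equation in (20) gives $\ell_*Q(t_*)=2\alpha_*-3\kappa+O(\kappa^2)$. Using $\nu=Q-3\alpha+k\alpha^2$, we find

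$$\nu\ell_*^2=\alpha_*(2\ell_*-3\ell_*^2)-\tfrac\kappa2+O(\kappa^2)=1-\tfrac\kappa5+O(\kappa^2).$$

At $t=1$ we have $h=0$, $P=1-\nu\ell_*^2$, $Q=12+O(\kappa)$ and $W=O(\kappa)$. Thus $\Delta(1)=\frac{12}5\kappa+O(\kappa^2)$, and so $\partial_r\Gamma>0$ at $(t,\beta,r)=(1,1,0)$.

Near $(t,\beta)=(1,1)$, it follows that $\Gamma\ge\Gamma|_{r=0}\ge0$ for small $r\ge0$. On the rest of $[-1,1]\times[0,1]$, Step 3 and compactness give $\Gamma>0$ for small $r$. □

The function $\psi$ is strictly convex with $\psi'(1)=0$, so it decreases strictly on $[0,1]$, from $\sqrt5-1$ to 1. Hence, of two fixed inertial factors, the larger has the larger threshold once $L_2/L_1$ is small enough. The gain is small, and the order is reversed for small $L_1/L_2$, where $\lambda^*L_2\to2/(1+2\beta)$ by Theorem 3.8.

### 3.4 Affine and nonlinear operators for small $L_1/L_2$

The alternating orbit behind (16) can be made worse by coupling it to a slow rotation. The next operator provides the coupling.

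**Lemma 3.10.** *There are absolute constants $\varepsilon\in(0,\frac18)$ and $K,R_0\ge1$ with the following property. For every integer $M\ge2$ and every $R\ge R_0$, there are $\rho>0$, $\xi\in[\frac{\varepsilon}{2R^2},\frac{\varepsilon}{R^2}]$ and a monotone $(1+K/R^2)$-Lipschitz map $T:\mathbb C^2\to\mathbb C^2$ such that $T(0)=0$ and*

$$T(\rho Y^2,Y)=\big(-\xi\rho Y^2,\ (1+\varepsilon/M)Y\big)\quad\text{whenever }Y^{2M-1}=1.$$

*Proof.* Let $\Pi$ be the projection onto the closed unit disc. Fix a smooth, compactly supported $\varphi:\mathbb C\to\mathbb C$ with $\varphi(Y)=Y^2$ for $|Y|\le2$. Primes denote real Jacobians. Define $T=(T_1,T_2)$ by

$$V=\Pi\Big(\frac XR+\frac{2\varepsilon}{R^2}\varphi(Y)\Big),\qquad T_1=\frac12(X-RV)+\frac{\varepsilon}{2R^2}X,$$

$$T_2=\big(\tfrac12-\varepsilon\big)(Y+\Pi Y)+\varepsilon\varphi'(Y)^{\top}V+\frac\varepsilon MV^M.$$

This map fixes 0, is locally Lipschitz, and is smooth outside a closed null set.

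Let $J$ be $\Pi'$ at the argument defining $V$, so that $0\le J\le I$. Let $G=\varepsilon\varphi'(Y)$, and let $U$ be multiplication by $\varepsilon V^{M-1}$, so that $\|U\|\le\varepsilon$. Almost everywhere,

$$T'=\begin{pmatrix}\frac12(I-J)+\frac{\varepsilon}{2R^2}I&-\frac1RJG\\[2pt] \frac1R(G^\top+U)J&Z+\frac2{R^2}(G^\top+U)JG\end{pmatrix}.$$

Here $Z$ is the sum of $(\frac12-\varepsilon)(I+\Pi'(Y))$ and the Hessian of $\varepsilon\langle V,\varphi(\cdot)\rangle$ at $Y$, with $V$ held fixed.

For $|Y|<2$ that Hessian has norm at most $2\varepsilon$. For $|Y|>2$ it has norm $O(\varepsilon)$, and $\Pi'(Y)\le\frac12I$. We can therefore fix $\varepsilon$ so small that $\frac14I\le Z\le I$.

In the quadratic form of $T'$, the off-diagonal terms containing $G$ cancel. At a vector $(X',Y')$ the form is thus at least

$$\frac{\varepsilon}{2R^2}|X'|^2-\frac\varepsilon R|X'||Y'|+\big(\tfrac14-O(R^{-2})\big)|Y'|^2,$$

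which is nonnegative for large $R$.

The diagonal blocks of $T'$ have norms at most $\frac12+O(R^{-2})$ and $1+O(R^{-2})$, and the other two blocks have norm $O(R^{-1})$. Because of the gap between $\frac12$ and 1, the $2\times2$ matrix of these bounds has norm $1+O(R^{-2})$, and this bounds $\|T'\|$. All constants are independent of $M$. By mollification, $T$ is monotone and $(1+K/R^2)$-Lipschitz.

Finally, let $\rho=R-2\varepsilon/R$, $Y^{2M-1}=1$ and $X=\rho Y^2$. Then $V=Y^2$, $V^M=Y$ and $\varphi'(Y)^\top V=2\bar YV=2Y$. This gives the stated values, with $\xi=\frac{\varepsilon}{R^2-2\varepsilon}-\frac{\varepsilon}{2R^2}$. □

**Theorem 3.11.** *There is an absolute constant $c_0>0$ with the following property. Let $\beta\in[0,1]$, $\lambda L_1\le\frac13$ and*

$$\lambda(3L_1+L_\beta)\ge2-c_0\lambda^2L_1^2.$$

*Then Algorithm 3.2 has a nonconstant periodic orbit for some triple on $\mathbb R^4$ that satisfies Assumption 3.1 and has $A$ and $C$ linear.*

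*Proof.* By scaling, take the step size to be 1 and write $\ell$ for the Lipschitz constant $\lambda L_1$. For a large absolute constant $M_0$, set

$$M=\Big\lceil \frac{M_0}\ell\Big\rceil,\qquad\omega_0=\frac{2\pi}{2M-1},\qquad\omega_1=\pi+\frac{\omega_0}2,\qquad R^2=\frac{\varepsilon\ell}{2\omega_0^2}.$$

Then $R^2\ge\varepsilon M_0M/(8\pi^2)$. So for large $M_0$ we have $R\ge R_0$ and $K/R^2\le\varepsilon/(4M)$.

The operator $B=\ell T/(1+K/R^2)$ is monotone and $\ell$-Lipschitz. On the periodic sequence $x_n=(\rho e^{in\omega_0},e^{in\omega_1})$ it acts as a real diagonal matrix $\operatorname{diag}(b^{(0)},b^{(1)})$, with

$$-2\omega_0^2\le b^{(0)}\le-\frac{\omega_0^2}2,\qquad\ell\Big(1+\frac{\varepsilon}{2M}\Big)\le b^{(1)}\le\frac38.$$

Define $\kappa\in(0,2)$ by $3\ell+(1+2\beta)\kappa=2-\varepsilon\ell/M$.

At $(\omega_0,b^{(0)})$ we have $D\le1$ and $s\le\omega_0^2$, so $F(\omega_0,b^{(0)},\kappa)\le0$. For real $b\in[0,\frac38]$, the function $F(\cdot,b,\kappa)$ is even about $\pi$, and its second derivative is uniformly bounded because $|p|\ge\frac14$ and $|z|\ge1$. By (16),

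$$F(\omega_1,b^{(1)},\kappa)\le-\frac{\varepsilon\ell}{4M}+O(M^{-2}),$$

which is negative for large $M_0$, since $\ell M\ge M_0$.

Apply Lemma 3.7 in each coordinate. It yields a linear monotone $A$ and a linear $\frac1\kappa$-cocoercive $C$ on $\mathbb C^2$ for which $\{x_n\}$ is an orbit. The point 0 solves (1). Since $M\le2M_0/\ell$, the hypothesis with $c_0=\varepsilon/(2M_0)$ gives $\lambda L_2\ge\kappa$, so $C$ has the required cocoercivity. □

**Theorem 3.12.** *For each $\beta\in(0,1]$ there are $r_1,c_1,c_2>0$ such that the following holds whenever $L_1/L_2\le r_1$. Put $\lambda_0=2/(3L_1+L_\beta)$.*

(i) *A step size $\lambda>0$ is admissible for affine $B$ if and only if $\lambda<\lambda_0$.*

(ii) *For general $B$,*

$$c_1(L_1/L_2)^2\le1-\lambda^*/\lambda_0\le c_2(L_1/L_2)^2.$$

*Proof.* Put $\ell=\lambda_0L_1$ and $\kappa_0=\lambda_0L_2=(2-3\ell)/(1+2\beta)$. Then $\ell$ is of exact order $L_1/L_2$ as this ratio tends to 0. Constants may depend on $\beta$.

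(i) Necessity follows from Theorem 3.8. For sufficiency, set

$$\chi=1-\frac{(1-\beta)^2}{1+2\beta}>0,\qquad M=\frac{\chi}{12\ell},\qquad1-4\eta=\frac{1-2\ell}{1+2\beta},$$

$$\alpha=1+Ms,\qquad\gamma=\alpha(1-\eta s),\qquad\mu=\alpha\big(1-\tfrac s4\big),\qquad\nu=\frac{3(1-2\ell)(1+4M)}{4\ell}.$$

We have

$$\alpha(1-\eta s)=1+\big(M(1-4\eta)-\eta\big)s+M\eta\,s(4-s).$$

So $\gamma$ is a multiplier for small $\ell$. The same identity with $\frac14$ in place of $\eta$ shows that $\mu_1=-\frac14$ and $\mu_2=M/4$.

Put $k=\kappa_0/2$, $w=qb$, and now $h=1-\beta q-\eta(1-q)(1+\beta-\beta q)$. Then $p-(1-\eta s)z=\bar q(1-q)(hx+w)$. Hence $\Phi/\alpha=P|x|^2+2\operatorname{Re}(Ww\bar x)+Q|w|^2$, where

$$P=1-\frac{\nu\ell^2}{\alpha}-k\mathcal E,\qquad Q=\frac\nu\alpha+3-\frac k{1-\eta s},\qquad W=2+\frac{\bar q}4-\frac{k\bar h}{1-\eta s},$$

$$\mathcal E(s)=\frac{|h|^2}{1-\eta s}=(1-\beta)^2+\beta(1-\eta-\eta\beta)s+\frac{\eta^2s}{1-\eta s}.$$

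Here $Q\ge\frac3{4\ell}-O(1)$, and $|W|^2$ is bounded in $C^1[0,4]$ as a function of $s$. It suffices to show that $S:=P-|W|^2/Q\ge0$.

We have $1-k\mathcal E=P_0+O(\ell)$ in $C^1[0,4]$, where $P_0$ is the value at $\ell=0$. The function $P_0$ is concave, with $P_0(0)=\chi$ and $P_0(4)=0$. Thus $P_0(s)\ge\frac\chi4(4-s)$.

Since $\nu\ell^2=\frac\chi4+O(\ell)$, we get $S\ge\frac\chi4-O(\ell)>0$ on $[0,2]$. On $[2,4]$, the function $\ell\nu/\alpha$ is bounded above and away from zero and has a bounded derivative. So $S=P_0+O(\ell)$ in $C^1[2,4]$, and

$$S(s)\ge S(4)+\big(\tfrac\chi4-O(\ell)\big)(4-s)\qquad(2\le s\le4). \tag{21}$$

At $s=4$ we have $q=-1$, $h=1-\ell$ and $\frac{k}{1-4\eta}=\frac{2-3\ell}{2(1-2\ell)}$. Substitution gives $P=\ell W$ and $W=\ell Q$, so $S(4)=0$. Thus $(\ell,\kappa_0)$ is certified for affine $B$, and Theorem 3.6 applies.

(ii) Add $s/4$ to $\mu$, which makes it a multiplier, and replace $\kappa_0$ by $\kappa=\kappa_0-4\ell^2/\chi$. The change in $\mu$ adds $-\bar q/(4\alpha)$ to $W$. So $|W|^2$ stays bounded on $[0,4]$ and in $C^1[2,4]$. Positivity of $S$ on $[0,2]$ and estimate (21) therefore remain valid.

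At $s=4$, the coefficient $P$ increases by $2(1+2\beta)\ell^2/\chi+O(\ell^3)$. The coefficient $W$ increases by $3\ell/(4\chi)+O(\ell^2)$, and $Q$ changes by $O(\ell^2)$. Since $W/Q=\ell$ before these changes, we now have

$$S(4)=\big(2(1+2\beta)-\tfrac32\big)\frac{\ell^2}\chi+O(\ell^3)>0.$$

So $(\ell,\kappa)$ is certified, and $\lambda^*\ge\kappa/L_2=\lambda_0(1-O(\ell^2))$.

In the other direction, Theorem 3.11 gives $\lambda^*/\lambda_0\le1-\frac{c_0}2(\lambda^*L_1)^2$. Since $\lambda^*L_1$ is of exact order $L_1/L_2$, the proof is complete. □

## 4 Numerical Comparison

The table evaluates the step-size bounds for $L_1=1$. Its entries are rounded values of the formulas, not simulation results. By Theorem 3.8, $\lambda^*$ lies between the last two columns.

| $\beta$ | $L_2$ | Bound (3) of [10] | $\Lambda$ | $\bar\Lambda$ |
|---|---|---|---|---|
| 0.5 | 0.1 | 0.189 | 0.326 | 0.333 |
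| 0.5 | 1 | 0.081 | 0.268 | 0.333 |
| 0.5 | 10 | 0.012 | 0.082 | 0.087 |
| 1 | 0.1 | 0.185 | 0.322 | 0.333 |
| 1 | 1 | 0.074 | 0.242 | 0.333 |
| 1 | 10 | 0.011 | 0.058 | 0.061 |
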